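# The Sample Complexity of Steady-State Maximum Entropy Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy exploration asks for a stationary policy whose long-run state-action distribution is as spread out as the dynamics allow. Recent work computes such policies from a known deterministic model. We determine how much data is needed when the dynamics are unknown and stochastic. Consider environments with $S$ states, $A$ actions and diameter at most $D$, accessed through a simulator. We show that the minimax number of samples for accuracy $\epsilon$ is $\widetilde\Theta(DS/\epsilon^2+DSA/\epsilon)$, provided that $A+1/\epsilon\ge D^2$ and $D$ exceeds a polylogarithmic threshold. Without the first condition, our bounds differ by a factor $\widetilde O(1+D/\sqrt{A+1/\epsilon})$. We use no discounting and no mixing assumption. The $\epsilon^{-2}$ term is free of the number of actions, so this form of exploration is statistically easier than maximizing a single known reward. The learned policy also reaches every state in $\widetilde O(DS/\epsilon)$ expected steps. This is optimal in the worst case, whereas the exact entropy maximizer can need exponentially many steps.

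## 1 Introduction

An agent without rewards can still prepare for future tasks by covering its environment. Hazan et al. (2019) made this goal precise as maximizing the entropy of the agent's visitation distribution. Most later theory concerns discounted or episodic visitation, which describes only a fixed window after a reset.

Adamczyk, Kamoski and Kulkarni (2026) argue that the appropriate object is the undiscounted steady state. Their algorithm, EVE, seeks a single stationary policy by balancing the flows into and out of each state-action pair. It requires deterministic dynamics and a model of the transitions. This leaves the learning problem open: *how many observed transitions does it take to find a policy with nearly maximal steady-state entropy?*

The difficulty is that a steady state can depend sharply on rare events. If two regions exchange probability slowly, a small error in the exchange rates moves much of the mass from one to the other. A policy with memory can notice this and compensate, but a stationary policy cannot. Assuming fast mixing would hide the problem, because the optimal policy itself can mix exponentially slowly.

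We give upper and lower bounds that match, up to logarithms, at high accuracy or with many actions. Our algorithm first finds a high-entropy distribution whose flows almost balance. It then gives up a little entropy to connect all states, and converts the result into one stationary policy.

Section 2 fixes the setting, and Section 3 presents the bounds and the algorithm. Section 4 describes the environment behind the lower bounds. We close with earlier work and limitations. All proofs are in Appendix A.

## 2 Background

The environment has $S\ge2$ states, $A\ge2$ actions and dynamics $p(s'|s,a)$. Its *diameter* is at most $D$ if, for any states $x$ and $y$, some policy reaches $y$ from $x$ in at most $D$ expected steps. A stationary policy $\pi(a|s)$ has a stationary state-action distribution $d_\pi$. The objective is

$$H^*=\max_\pi \mathbb H(d_\pi),\qquad \mathbb H(d)=-\sum_{s,a}d(s,a)\log d(s,a).\tag{1}$$

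We call $H^*-\mathbb H(d_\pi)$ the *gap* of $\pi$. Our algorithm returns policies with a unique stationary distribution. Our lower bounds hold for every stationary distribution of a policy that has several.

The learner knows $S$, $A$ and $D$. It has a simulator: it may adaptively query a pair $(s,a)$ and receive an independent sample from $p(\cdot|s,a)$. Let $N^*(S,A,D,\epsilon)$ be the smallest query budget with which some learner achieves expected gap at most $\epsilon$ in every such environment.

A *flow* is a vector $w\ge0$ on state-action pairs. Write $w(s)=\sum_aw(s,a)$ and $|w|=\sum_sw(s)$. For a function $f$ of the state, $fw$ denotes the vector $f(s)w(s,a)$. For a function $g$ of the state, define

$$\nabla g(s,a)=\sum_{s'}p(s'|s,a)\big(g(s')-g(s)\big),\qquad \mathcal E_w(g)=\sum_{s,a,s'}w(s,a)p(s'|s,a)\big(g(s')-g(s)\big)^2 .$$

A vector $w$ is *balanced* if $\langle w,\nabla g\rangle=0$ for all $g$. The balanced probability vectors are exactly the stationary distributions of policies. A strictly positive flow defines a policy $w(s,a)/w(s)$ whose chain is irreducible.

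The uniform policy gives a strictly positive balanced distribution, so the maximizing distribution $d^*$ in (1) is strictly positive. Lagrange multipliers then give a function $v$ such that, for every probability vector $d$,

$$d^*=e^{\nabla v-H^*},\qquad H^*-\mathbb H(d)=\mathrm{KL}(d\|d^*)+\langle d,\nabla v\rangle.\tag{2}$$

Throughout, $c$ and $C$ are positive absolute constants, and a tilde hides powers of $\log(SAD/\epsilon)$.

## 3 Results

**Theorem 1 (Learning the steady state).** *Let $\epsilon\in(0,1)$. In every environment of diameter at most $D$, Algorithm 1 makes*

$$\widetilde O\left(\frac{DS}{\epsilon^2}+\frac{DSA}{\epsilon}+\frac{D^2S}{\epsilon}\sqrt{A+\frac1\epsilon}\right)$$

*queries and returns a stationary policy with expected gap at most $\epsilon$. With probability at least $1-\epsilon$, this policy reaches any state from any other in $\widetilde O(DS/\epsilon)$ expected steps.*

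**Theorem 2 (Lower bound).** *Let $S$ be a multiple of $4$, $A\ge3$, $\epsilon\le c$ and $D\ge C\log S\log(A/\epsilon)$. Then*

$$N^*(S,A,D,\epsilon)\ge\frac{c}{\log S}\left(\frac{DS}{\epsilon^2}+\frac{DSA}{\epsilon}\right).$$

The third term in Theorem 1 equals the sum of the first two times $D/\sqrt{A+1/\epsilon}$. Under the conditions of Theorem 2, we therefore have

$$\boxed{\,N^*(S,A,D,\epsilon)=\widetilde\Theta\left(\frac{DS}{\epsilon^2}+\frac{DSA}{\epsilon}\right)\quad\text{whenever }A+\frac1\epsilon\ge D^2 .}$$

The algorithm uses an internal accuracy $\eta=\epsilon/(C_0\log^{C_0}(SAD/\epsilon))$, where $C_0$ is a large constant. We also set

$$L=\log\frac{SAD}{\eta},\qquad \alpha=\frac\eta D,\qquad \delta^{-2}=A+\frac1\eta+D\sqrt{A+\frac1\eta}.$$

### 3.1 A Nearly Balanced Solution

We measure the failure of a distribution to be balanced by its *imbalance*

$$I(d)=\max_{g\in[0,1/2]^S}\big\{-\langle d,\nabla g\rangle-6\,\mathcal E_d(g)\big\}\ \ge 0.\tag{3}$$

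A critic searches for a function $g$ that exposes imbalance, while an actor adjusts $d$. There are $K=\lceil L/\alpha\rceil$ rounds, with weights $\omega_k=(1-\alpha)^{K-k}$. The actor starts from the uniform distribution $d_1$.

In round $k$ the critic takes $n=\lceil S/\eta\rceil$ steps. At each step it proposes $g\in[0,1/2]^S$. It then draws $(s,a)\sim d_k$, queries $s'$, and suffers the loss

$$\omega_k\,\psi\big(g(s')-g(s)\big),\qquad \psi(x)=x+2x^2 .$$

Its proposal is the mean of the density on $[0,1/2]^S$ proportional to $e^{-4\Lambda/9}$, where $\Lambda$ is the sum of all earlier loss functions.

Let $\bar g_k$ be the average proposal in round $k$. The actor draws one fresh successor $s'$ for every pair and updates

$$d_{k+1}(s,a)\ \propto\ d_k(s,a)^{1-\alpha}\,e^{\bar g_k(s')-\bar g_k(s)}.\tag{4}$$

The output is $d_0=\sum_k\omega_kd_k/\sum_k\omega_k$. The critic uses $\widetilde O(DS/\epsilon^2)$ samples and the actor uses $\widetilde O(DSA/\epsilon)$. These are the two terms of the minimax rate.

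### 3.2 From Flows to a Policy

The policy $\pi_0(a|s)=d_0(s,a)/d_0(s)$ may have a steady state far from $d_0$, because a small imbalance accumulates over time. We repair it with restarts.

Let $\rho(s)=\frac12(d_0(s)+1/S)$. An *episode* follows $\pi_0$, but before each action it stops with probability $\alpha\rho(s)/(d_0(s)+\alpha\rho(s))$, where $s$ is the current state. A *leg* from $x$ to $y$ follows a learned navigation policy $\pi^y$ until it reaches $y$.

Fix a root state $o$ and let $J=\lceil1/\eta\rceil$. A *tour* is generated as follows.

1. Draw $y\sim\rho$.
2. With probability $1/2$, run an episode from $y$ and let $x$ be its last state. Otherwise set $x=y$.
3. Run $J$ independent legs from $o$ to $y$, and $J$ from $x$ to $o$.

Let $\nu(s)$ count the episode's visits to $s$, including its first and last states. Set $\nu=0$ if the episode is skipped. From $m=\lceil S/\delta^2\rceil$ independent tours, form

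$$\hat f(s)=\frac{2\alpha}{m}\,\frac{\sum_{\text{tours}}\nu(s)}{d_0(s)+\alpha\rho(s)},\qquad \hat b(s,a)=\frac{2\alpha}{mJ}\,\#\{\text{uses of }(s,a)\text{ on legs}\},\qquad \hat d=\hat fd_0+\hat b.\tag{5}$$

Tours are closed, so the mean of $\hat d$ is exactly balanced for the true dynamics. The legs carry only $O(\eta)$ mass. We show that they still connect the states well enough to make the steady state insensitive to the sampling error in (5).

> **Algorithm 1**
>
> 1. Query every pair $O(DL)$ times and compute navigation policies $\pi^y$ for all $y$ (Lemma 2).
> 2. Run the actor and critic of Section 3.1 to obtain $d_0$.
> 3. Sample $m$ tours and form $\hat d$ by (5).
>
> **Output:** $\hat\pi(a|s)=\hat d(s,a)/\hat d(s)$. If a leg exceeds $CDL$ steps or an episode exceeds $CL/\alpha$ steps, abort and output the uniform policy.

## 4 A Hard Environment

Let $S=4k$. There are $2k$ rooms, indexed modulo $2k$ and paired as $\{2j,2j+1\}$. Write $i'$ for the partner of room $i$. Each room has a *floor* $x_i$ and a *pit* $y_i$. The parameters are $\beta=C_1\log S/D$, a small $\Delta\ge0$, and $\ell=\beta\Delta^2$.

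- At $x_i$ there are $A-2$ *ordinary* actions. Each leads to $y_i$ with probability $6\beta$, leads to $x_{i'}$ with probability $\ell(1+\Delta\sigma_i)$, and otherwise stays. The hidden signs satisfy $\sigma_{i'}=-\sigma_i\in\{\pm1\}$.
- The other two actions at $x_i$ are *jumps*. They lead deterministically to $y_{i'}$ and to $y_{2i}$.
- At $y_i$, action $a$ leads to $x_i$ with probability $\beta(1+\Delta\zeta_{ia})$ and otherwise stays. These actions come in pairs with opposite hidden signs $\zeta_{ia}=\pm1$. An unpaired action has $\zeta_{ia}=0$.

Doubling and changing partner reach any pit in $O(\log S)$ jumps. Leaving a pit takes at most $2/\beta$ expected steps. The diameter is therefore at most $D$ when the constant $C_1$ is large.

Pits are already overoccupied, so jumping at rate $r$ costs about $r/\beta$ in entropy. Ignoring the unequal leaks between partners costs about $\Delta^2$. Jumping often enough to swamp the leaks costs about $\ell/\beta=\Delta^2$ as well. To do better, a policy must know the direction of most leaks, which forces the $\epsilon^{-2}$ term. It must also know which pit actions are better, which forces the other term.

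The same environment shows that the hitting times in Theorem 1 cannot be improved beyond logarithms.

**Theorem 3 (Entropy against hitting time).** *Let $S$ be a multiple of $4$, $A\ge3$ and $D\ge C\log S$. Take $\Delta=0$ above. Every policy with gap at most $\epsilon$, where $\epsilon\ge0$, has a pair of states with expected hitting time at least*

$$\frac{c\,DS}{(\epsilon+e^{-cD/\log S})\log S}.$$

In particular, the exact maximizer of (1) takes time exponential in $D/\log S$ to cover this environment.

## 5 Related Work

The objective (1) is that of Adamczyk et al. (2026). Mutti and Restelli (2020) also seek stationary policies with high steady-state entropy and fast mixing. They optimize surrogate lower bounds on the entropy. To our knowledge, no minimax sample complexity bounds were known for (1).

Hazan et al. (2019) learn mixtures of policies for discounted visitation. Tiapkin et al. (2023) treat episodes of length $H$ and use $\widetilde O(H^2SA/\epsilon^2+H^8S^4A/\epsilon)$ of them. The closest undiscounted guarantee is due to Cheung (2019), whose bound corresponds to $\widetilde O(D^2S^2A/\epsilon^2+D^3S/\epsilon^3)$ steps. That method needs no simulator, but it uses a history-dependent policy. Cheung also identifies the cost of switching between regions, which is one ingredient of our lower bound.

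For a single reward, the average-reward sample complexity is $\widetilde\Theta(DSA/\epsilon^2)$ in terms of the diameter (Wang et al., 2022; Zurek and Chen, 2023). Wei et al. (2025) treat constrained problems using mixtures of policies.

Several of our tools are borrowed. The exponential form in (2) appears in relative entropy policy search (Peters et al., 2010). Section 3.1 builds on primal-dual and game formulations (Jin and Sidford, 2020; Zahavy et al., 2021), and (3) is a quadratic analogue of the rate function of Donsker and Varadhan (1975). Normalizing an exact occupancy measure into a stationary policy is classical (Altman, 1999). Our analysis of the sampled version uses Foster's identity (Foster, 1949), a path argument like that of Diaconis and Stroock (1991), and power test functions as in Moser (1961).

## 6 Discussion

Steady-state exploration has two separate statistical costs. Choosing among actions costs $\widetilde\Theta(D/\epsilon)$ samples per state-action pair, because entropy forgives small errors in the action probabilities. Keeping the right mass in each region costs $\widetilde\Theta(D/\epsilon^2)$ samples per state, however many actions there are.

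Exact optimality can also be undesirable. Giving up $\epsilon$ of entropy turns a possibly exponential hitting time into one nearly linear in $DS/\epsilon$.

### 6.1 Limitations and Future Work

When $A+1/\epsilon<D^2$, our bounds do not match in their dependence on $D$. We do not know whether the third term of Theorem 1 is necessary. The algorithm needs a simulator and a bound on $D$, and its last step simulates trajectories. We have optimized the number of samples rather than the running time, and we report no experiments. Sharp rates from a single trajectory, and extensions to function approximation, are left open.

## Appendix A: Proofs

### A.1 Preliminaries

Write $x\lesssim y$ for $x\le CL^Cy$, and $\mathrm{sp}(g)=\max g-\min g$. No hidden constant depends on $C_0$. Taking $C_0$ large therefore makes each quantity shown to be $\lesssim\eta$ smaller than $\epsilon$. It also makes each quantity shown to be $\lesssim\sqrt\eta$ smaller than $c/L$. The definition of $\delta$ gives

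$$\delta^2\le\eta,\qquad D\delta^2\le\sqrt\eta,\qquad D^2\delta^4(1+\eta A)\le\eta.\tag{6}$$

If $w$ is the vector of expected state-action counts of a stopped trajectory with finite expected length, then

$$\langle w,\nabla g\rangle=\mathbb E[g(\text{end})-g(\text{start})].\tag{7}$$

Some entries of $d^*$ can be exponentially small, so Hellinger distance alone does not control the gap. We track

$$\Phi(w)=\big\|\sqrt w-\sqrt{d^*}\big\|_2^2+\langle w,\lambda\rangle,\qquad \lambda=\mathbf 1\{d^*<(\eta/(SA))^2\}\,\log\frac1{d^*}.$$

**Lemma 1.**

(a) *We have $\mathrm{sp}(v)\le DH^*$. The expected sum of $\lambda$ along a trajectory of expected length $t$ is at most $(t+D)H^*$.*

(b) *Every probability vector $d$ satisfies $\Phi(d)\le3\,\mathrm{KL}(d\|d^*)+2\eta$.*

(c) *Every nonzero balanced flow $w$ satisfies $H^*-\mathbb H(w/|w|)\lesssim\Phi(w)+\eta$.*

*Proof.* (a) By (2), $\nabla v\le H^*$. Applying (7) to a fastest trajectory from $x$ to $y$ gives $v(y)-v(x)\le DH^*$. The second claim follows from $\lambda\le H^*-\nabla v$ and (7).

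(b) The first term of $\Phi(d)$ is at most $\mathrm{KL}(d\|d^*)$. By the variational formula for KL,

$$\langle d,\lambda/2\rangle\le\mathrm{KL}(d\|d^*)+\log\langle d^*,e^{\lambda/2}\rangle\le\mathrm{KL}(d\|d^*)+\eta.$$

(c) Since $H^*\le L$, we may assume $\Phi(w)\le1/4$. Then $|\sqrt{|w|}-1|\le\|\sqrt w-\sqrt{d^*}\|_2\le1/2$, so $d=w/|w|$ has $\Phi(d)\le4\Phi(w)$.

By (2), the gap is $\sum d^*\varphi(d/d^*)$ with $\varphi(x)=x\log x-x+1$. Where $\lambda>0$, the summand is at most $d\lambda+d^*$, and these entries of $d^*$ sum to at most $\eta$. Elsewhere $\log(d/d^*)\le2L$, and we use $\varphi(x)\le C(1+\log_+x)(\sqrt x-1)^2$. ∎

**Lemma 2 (Navigation).** *From $O(DL)$ samples per pair one can compute stationary policies $\pi^y$ such that, with probability $1-\eta$, the length $\tau$ of every leg satisfies $\Pr(\tau>8Dj)\le(2/3)^j$ for all integers $j\ge0$. In particular $\mathbb E\tau\le24D$.*

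*Proof.* We use Theorem 1 of Li et al. (2020). For discount $\gamma$, rewards in $[0,1]$ and any $\varepsilon\le1/(1-\gamma)$, it returns a stationary policy that is $\varepsilon$-optimal at all states with probability $1-q$. It uses $O\big(\log(\frac{SA}{(1-\gamma)\varepsilon q})/((1-\gamma)^3\varepsilon^2)\big)$ samples per pair.

Make $y$ absorbing with reward one, and give reward zero elsewhere. Take $\gamma=1-1/(4D)$, $\varepsilon=D$ and $q=\eta/S$, reusing the samples for every $y$. A policy's value is $4D\,\mathbb E\gamma^\tau$. The optimal value is at least $4D\gamma^D\ge3D$, so $\pi^y$ has $\mathbb E\gamma^\tau\ge1/2$ from every start. Hence $\Pr(\tau\le8D)\ge1/2-e^{-2}\ge1/3$, and we iterate. ∎

We record three more tools. Substituting shifts of $\pm tg$ in (3) gives

$$|\langle d,\nabla g\rangle|\le I(d)/t+6t\,\mathcal E_d(g)\qquad\text{if } t>0 \text{ and } t\,\mathrm{sp}(g)\le1/2.\tag{8}$$

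Next, let $0\le V\le B$. Then $\mathcal E_d(V)=\langle d,\nabla V^2\rangle-2\langle d,V\nabla V\rangle$ and $\mathcal E_d(V^2)\le4B^2\mathcal E_d(V)$. Applying (8) to $V^2$ with $t=1/(48B^2)$ yields

$$\mathcal E_d(V)\le96B^2I(d)-4\langle d,V\nabla V\rangle.\tag{9}$$

Finally, if functions $G,\chi$ on $(0,\infty)$ satisfy $G'(x)=x\chi'(x)$, then

$$x_0\big(\chi(x_1)-\chi(x_0)\big)=G(x_1)-G(x_0)-\int_{x_0}^{x_1}\Big(1-\frac{x_0}x\Big)\,dG(x).\tag{10}$$

### A.2 Convergence of the Actor and Critic

**Lemma 3.** $\ \mathbb E\big[\mathrm{KL}(d_0\|d^*)+I(d_0)/\alpha\big]\lesssim\eta$.

*Proof.* **Actor.** Let $r(s,a)=\bar g_k(s')-\bar g_k(s)$ be the exponent in (4), and let $Z$ be the normalizer. Then

$$\mathrm{KL}(d^*\|d_{k+1})=(1-\alpha)\mathrm{KL}(d^*\|d_k)-\alpha H^*-\langle d^*,r\rangle+\log Z.$$

The actor's samples are fresh and $d^*$ is balanced, so $\mathbb E\langle d^*,r\rangle=0$. By Cauchy–Schwarz,

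$$\log Z\le\tfrac12\log\sum d_k^{1-2\alpha}+\tfrac12\log\sum d_ke^{2r}.$$

Under $d_k$, the variable $\log(1/d_k)$ exceeds $t$ with probability at most $SAe^{-t}$. Since $\alpha L$ is small, Taylor's formula bounds the first term by $\alpha\mathbb H(d_k)+O(\alpha^2L^2)$. Since $e^x\le1+x+x^2$ for $x\le1$, the second term has conditional mean at most

$$Y_k=\langle d_k,\nabla\bar g_k\rangle+2\mathcal E_{d_k}(\bar g_k).$$

Multiply by $\omega_k$ and sum over $k$. The KL terms telescope, and $(1-\alpha)^K\le\eta$. Put $W=\sum_k\omega_k$, so that $1/2\le\alpha W\le1$. Concavity of entropy gives

$$\alpha W\,\mathbb E[H^*-\mathbb H(d_0)]\le\mathbb E\sum_k\omega_kY_k+O(\eta L^2).\tag{11}$$

**Critic.** By convexity of $\psi$, the expectation of $n\sum_k\omega_kY_k$ is at most the critic's expected total loss. Each loss is $\frac49$-exp-concave, because $\omega_k\le1$, $\psi''=4$ and $|\psi'|\le3$.

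The critic runs the exponentially weighted algorithm of Hazan et al. (2007). On $t$ losses that are $\kappa$-exp-concave on a convex body in $\mathbb R^S$, its regret is at most $\kappa^{-1}S(1+\log(t+1))$. Its total loss is thus at most $\min_g\Lambda(g)+O(SL)$, where $\Lambda$ now sums all $nK$ losses.

For $|x|\le1/2$ we have $e^{\omega_k\psi(x)}\le1+\omega_k(x+6x^2)$. Conditioning step by step shows that, for each fixed $g$, the variable

$$\Xi(g)=\Lambda(g)-nW\big(\langle d_0,\nabla g\rangle+6\mathcal E_{d_0}(g)\big)$$

satisfies $\mathbb Ee^{\Xi(g)}\le1$. The function $\Xi$ is $O(nK)$-Lipschitz in the supremum norm, so a grid of mesh $1/(nK)$ gives $\mathbb E\max_g\Xi(g)=O(SL)$.

Evaluating $\Lambda$ at the maximizer in (3) gives $\mathbb E\min_g\Lambda(g)\le-nW\,\mathbb EI(d_0)+O(SL)$. With (11),

$$\mathbb E\big[H^*-\mathbb H(d_0)+I(d_0)/\alpha\big]\le O(\eta L^2).\tag{12}$$

**Conversion to KL.** Apply (9) to $V=\max v-v$, using $\nabla v\le H^*$ and Lemma 1(a). This gives $\mathcal E_{d_0}(v)\le96D^2L^2I(d_0)+4DL^2$. Now (8) with $t=4\alpha$ gives

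$$|\langle d_0,\nabla v\rangle|\le\big(\tfrac14+O(\eta^2L^2)\big)\frac{I(d_0)}\alpha+O(\eta L^2)\le\frac{I(d_0)}{2\alpha}+O(\eta L^2).$$

Combine this with (2) and (12). ∎

### A.3 Restarts Preserve Entropy

For an episode started from $\rho$, define $f(s)=\alpha\,\mathbb E\nu(s)/(d_0(s)+\alpha\rho(s))>0$. The episode's expected state-action counts are $fd_0/\alpha$, and its last state has law $\rho f$.

Since $\rho(s)\ge d_0(s)/2$, the expected length is at most $2/\alpha$ from any start. Thus $|fd_0|\le2$. By (7),

$$\langle fd_0,\nabla g\rangle=\alpha\sum_s\rho(s)(f(s)-1)g(s).\tag{13}$$

**Lemma 4.** $\ \Phi(fd_0)\lesssim\Phi(d_0)+I(d_0)/\alpha$.

*Proof.* Use (10) with $G(x)=x/(1+x)$ and $\chi(1)=0$. The quantity $1-x_0/x$ has the sign of $G(x)-G(x_0)$ and at least its magnitude. So the integral in (10) is at least $\frac12(G(x_1)-G(x_0))^2$. Taking $g=\chi(f)$ in (13), and $t=1/12$ in (8), gives

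$$\alpha\sum_s\rho\,(f-1)\chi(f)\le\langle d_0,\nabla G(f)\rangle-\tfrac12\mathcal E_{d_0}(G(f))\le12I(d_0).$$

Since $\chi'(x)=1/(x(1+x)^2)$, we have $(x-1)\chi(x)\ge c(\sqrt x-1)^2$. Hence $\|\sqrt{fd_0}-\sqrt{d_0}\|_2^2=O(I(d_0)/\alpha)$, which controls the first term of $\Phi$.

For the second term, let $V(s)$ be the expected sum of $\lambda$ in an episode from $s$. By Lemma 1(a), $0\le V\le B:=3L/\alpha$. The Bellman equation reads

$$\alpha\rho(s)V(s)=\sum_ad_0(s,a)\,(\lambda+\nabla V)(s,a).$$

Multiplying by $V(s)$ and summing gives $-\langle d_0,V\nabla V\rangle\le B\langle d_0,\lambda\rangle$. Summing without that factor, and using (9) and (8) with $t=1/(2B)$, gives

$$\langle fd_0,\lambda\rangle=\alpha\sum_s\rho V=\langle d_0,\lambda\rangle+\langle d_0,\nabla V\rangle\le C\big(\langle d_0,\lambda\rangle+B\,I(d_0)\big).\qquad∎$$

### A.4 Connectivity of the Legs

In Sections A.4–A.6 we condition on Steps 1 and 2 of the algorithm and assume the conclusion of Lemma 2. We analyze Step 3 without the abort rule.

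Let $b_{xy}$ be the expected counts of a leg from $x$ to $y$. Then $\mathbb E\hat f=f$, and

$$b:=\mathbb E\hat b=\alpha\sum_y\rho(y)\big(2b_{oy}+(1+f(y))b_{yo}\big)\ \ge\ \frac{\alpha}{2S}\sum_y(b_{oy}+b_{yo}).\tag{14}$$

By (7) and (13), the strictly positive flow $\bar d=fd_0+b$ is balanced. The coefficients in $b$ sum to $4\alpha$, so

$$|b|\le96\eta,\qquad\langle b,\lambda\rangle\le100\eta L.\tag{15}$$

Choose $T=O(DL)$ so that every leg has $\mathbb E[\tau\mathbf 1\{\tau>T\}]\le e^{-20L}$. Let $\vartheta(s)=b(s)+\eta/S$ and $\|g\|_\vartheta^2=\sum_s\vartheta(s)g(s)^2$.

**Lemma 5.** *There is $R\lesssim S/\alpha$ such that, for all $g$,*

$$\mathrm{sp}(g)^2\le R\,\mathcal E_b(g),\qquad\|g-g(o)\|_\vartheta^2\lesssim D^2\,\mathcal E_b(g).$$

*Proof.* The form $\mathcal E_b$ is the energy of a connected electrical network on the states. For a proper subset $U\ni o$, let $R_U$ be the effective resistance after contracting $U$ to one vertex. Foster's identity says that conductance times effective resistance, summed over edges, is the number of vertices minus one. That is,

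$$\sum_{s,a,s'}b(s,a)p(s'|s,a)R_U(s,s')=S-|U|.$$

Effective resistance obeys the triangle inequality (Klein and Randić, 1993). Applying it along legs and using (14), the left side is at least $\frac\alpha{2S}\sum_yR_U(o,y)$. So at least half of the states $y\notin U$ have $R_U(o,y)\le4S/\alpha$.

The function $(g-\max_Ug)_+$ vanishes on $U$ and has energy at most $\mathcal E_b(g)$. By Dirichlet's principle, these states satisfy

$$g(y)\le\max_Ug+\sqrt{4S\,\mathcal E_b(g)/\alpha}.$$

Start with $U=\{o\}$, add these states, and repeat. All states are included after $\lceil\log_2S\rceil$ rounds. Applying this to $\pm g$ proves the first inequality.

For the second, (7) and Cauchy–Schwarz give $(g(y)-g(o))^2\le24D\,\mathcal E_{b_{oy}}(g)$. By (14), the part $\eta/S$ of $\vartheta$ therefore contributes at most $48D^2\mathcal E_b(g)$.

It remains to treat the part $b(s)$. Every leg starts or ends at $o$. On a leg of length at most $T$,

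$$\sum_{t<\tau}(g(s_t)-g(o))^2\le T^2\sum_{t<\tau}(g(s_{t+1})-g(s_t))^2 .$$

On a longer leg the left side is at most $\tau\,\mathrm{sp}(g)^2$. Taking expectations bounds the contribution by $(T^2+4\alpha e^{-20L}R)\,\mathcal E_b(g)$. ∎

### A.5 Concentration

The chain of $\bar d$ is irreducible. Hence there is a unique function $u$ with $u(o)=0$ for which the vector $\hat d+u\bar d$ is balanced. It is the first-order response of the steady state to the sampling error.

**Lemma 6.** *With probability $1-O(\eta)$, all legs have length at most $T$ and the following hold.*

1. $\|\hat f/f-1\|_\infty\lesssim\delta$.
2. $\frac12\mathcal E_{\bar d}(g)\le\mathcal E_{\hat d}(g)\le2\mathcal E_{\bar d}(g)$ *for all $g$.*
3. $\sum_a\big(\sqrt{\hat b(s,a)}-\sqrt{b(s,a)}\big)^2\lesssim\delta^2(1+\eta A)\,\vartheta(s)$ *for all $s$.*
4. $\|u\|_\infty\lesssim\delta$.

*Proof.* A union bound controls the leg lengths. In parts 2 and 3 we apply concentration to legs cut after $T$ steps. Cutting changes the mean of $\hat b$, also conditionally on the tours' endpoints, by at most $4\alpha e^{-20L}$ in $\ell_1$. This is negligible in part 3, and by Lemma 5 it is negligible in part 2.

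**Part 1.** In one tour, $\nu(s)$ is nonzero with probability at least $1/(4S)$. Conditionally on being nonzero it is geometric. Hence $\mathbb E(\nu(s)/\mathbb E\nu(s))^j\le j!\,(4S)^{j-1}$ for all $j\ge1$. Bernstein's inequality gives relative error $O(\sqrt{SL/m}+SL/m)$ at all states.

**Part 2.** One tour contributes to $\mathcal E_{\hat b}(g)$ at most

$$\frac{4\alpha T}m\,\mathrm{sp}(g)^2\le\kappa\,\mathcal E_b(g),\qquad\kappa=\frac{4\alpha TR}m\lesssim D\delta^2\le\sqrt\eta.$$

We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite forms on $\mathbb R^S$ are each at most $\kappa$ times the mean of their sum, then the sum is within a factor $3/2$ of its mean, except with probability $2Se^{-c/\kappa}$. This handles $\hat b$, and part 1 handles $\hat fd_0$.

**Part 3.** By Bernstein's inequality, a sum $X$ of independent variables in $[0,M]$ satisfies $(\sqrt X-\sqrt{\mathbb EX})^2=O(ML)$ with probability $1-e^{-10L}$.

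Let $\hat\rho$ and $\hat\xi$ be the empirical laws of the tours' states $y$ and $x$. Given these states, $\hat b$ has mean

$$\tilde b=2\alpha\sum_y\big(\hat\rho(y)b_{oy}+\hat\xi(y)b_{yo}\big).$$

The legs are conditionally independent, so each entry satisfies

$$\big(\sqrt{\hat b}-\sqrt{\tilde b}\big)^2\lesssim\frac{\alpha T}{mJ}\lesssim\frac{\eta^2\delta^2}S.$$

Each entry of $\sqrt{\hat\rho}$ and $\sqrt{\hat\xi}$ is within $O(\sqrt{L/m})$ of the square root of the corresponding mean. The triangle inequality in $\ell_2$ and (14) then give, entrywise,

$$\big(\sqrt{\tilde b}-\sqrt b\big)^2\lesssim\frac\alpha m\sum_y(b_{oy}+b_{yo})\le2\delta^2b.$$

Sum the last two displays over actions.

**Part 4.** Fix $y\ne o$. Since $\bar d$ is balanced and irreducible, there is a function $h$, not depending on the tours, with

$$\sum_a\bar d(s,a)\nabla h(s,a)=\mathbf 1\{s=o\}-\mathbf 1\{s=y\}.$$

Then $u(y)=\langle\hat d,\nabla h\rangle$. Also $\mathcal E_{\bar d}(h)=-2\langle\bar d,h\nabla h\rangle=2(h(y)-h(o))$. Lemma 5 gives $\mathrm{sp}(h)\le2R$ and $\mathcal E_{\bar d}(h)\le4R$.

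List all steps of all tours in order, counting an episode's stop as a step that stays in place. Weight the increments of $h$ by $2\alpha/m$ on episodes and by $2\alpha/(mJ)$ on legs. Tours are closed, so the weighted increments sum to zero. By (5), their conditional means sum to $\langle\hat d,\nabla h\rangle$.

Thus $-u(y)$ is the final value of a martingale. Its increments are at most $8\alpha R/m\lesssim\delta^2$ in absolute value. Its predictable variation is at most $(2\alpha/m)\mathcal E_{\hat d}(h)$, which is $\lesssim\delta^2$ on the event of part 2. Freedman's inequality (Freedman, 1975) and a union bound over $y$ finish the proof. ∎

### A.6 Stability of the Steady State

We now pass from the first-order response to the exact stationary distribution.

**Lemma 7.** *On the event of Lemma 6, there is a balanced flow $w^\circ$ with policy $\hat\pi$ and $\|w^\circ/\hat d-1\|_\infty\lesssim\sqrt\eta$.*

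*Proof.* **The residual.** The flow $w=(1+uf/\hat f)\,\hat d$ has policy $\hat\pi$, and $\|w/\hat d-1\|_\infty\lesssim\delta$. Expanding gives

$$w=\hat d+u\bar d+e,\qquad e=u\big((f/\hat f)\,\hat b-b\big).$$

Hence $\langle w,\nabla g\rangle=\langle e,\nabla g\rangle$ for all $g$. By Lemma 6 and (6), with $0/0=0$,

$$|e|\lesssim\sqrt\eta\,(\hat b+b)\ \text{ entrywise},\qquad\sum_a\frac{e(s,a)^2}{(\hat b+b)(s,a)}\lesssim\delta^4(1+\eta A)\vartheta(s)\le\frac{\eta}{D^2}\vartheta(s).\tag{16}$$

Write $\mathcal E=\mathcal E_{\bar d}$. Then $\mathcal E_w\ge\mathcal E/4$ and $\mathcal E_{\hat b+b}\le3\mathcal E$.

By irreducibility there is a function $z>0$ such that $zw$ is balanced and $z(o)=1$. It suffices to show $\|\log z\|_\infty\lesssim\sqrt\eta$.

**An energy inequality.** For $\theta\in(0,1]$ and either sign, let $F=z^{\pm1/\theta}$. Apply (10) with $G(x)=x^{\pm2/\theta}$. Since $\langle zw,\nabla\chi(z)\rangle=0$,

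$$\langle w,\nabla F^2\rangle=\sum_{s,a,s'}w(s,a)p(s'|s,a)\int_{z(s)}^{z(s')}\Big(1-\frac{z(s)}x\Big)dG(x).$$

These integrals all have the same sign, because $G$ is monotone.

Substitute $X=x^{\pm1/\theta}$, so that $dG=2X\,dX$, and put $X_0=F(s)$. For $0<t\le1$ we have $t^{-\theta}-1\ge1-t^\theta\ge\theta(1-t)$. Therefore

$$|1-z(s)/x|\ge\theta\,\frac{|X-X_0|}{\max(X,X_0)}.$$

Let $\Gamma=|F(s')-F(s)|$. If $F(s')\ge X_0$, the integral has magnitude at least $\theta\Gamma^2$. Otherwise $\Gamma\le X_0$, and its magnitude is at least $2\theta\int_0^\Gamma t(1-t/X_0)\,dt\ge\theta\Gamma^2/3$. We conclude that

$$\frac\theta{12}\,\mathcal E(F)\le|\langle e,\nabla F^2\rangle|.$$

**Closing the bound.** Use $|F(s')^2-F(s)^2|\le2F(s)\Gamma+\Gamma^2$, Cauchy–Schwarz and (16). Together with Lemma 5, this gives a number $1\le M\lesssim1$, independent of $\theta$, with

$$\frac\theta{12}\,\mathcal E(F)\le M\sqrt\eta\Big(\frac{\|F\|_\vartheta}{D}\sqrt{\mathcal E(F)}+\mathcal E(F)\Big),\qquad\|F-1\|_\vartheta\le MD\sqrt{\mathcal E(F)}.$$

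Take $\theta=36M^2\sqrt\eta\le1$. The first inequality gives $2MD\sqrt{\mathcal E(F)}\le\|F\|_\vartheta$. The second then gives $\|F\|_\vartheta\le2\|1\|_\vartheta$.

Since $\vartheta(s)\ge\eta/S$ and $\|1\|_\vartheta^2\le97\eta$, we get $F(s)^2\le388S$ for all $s$. Using both signs, $|\log z(s)|\le\frac\theta2\log(388S)\lesssim\sqrt\eta$. Set $w^\circ=zw$. ∎

### A.7 Proof of Theorem 1

**Samples.** Step 1 uses $O(DSAL)$ queries and Step 2 uses $K(n+SA)$. The abort rule limits Step 3 to $O(mL(1/\alpha+JD))\lesssim DS/(\eta\delta^2)$ queries. These sum to the stated bound. Episodes and legs have geometric tails, so an abort has probability $O(\eta)$.

**Entropy.** On the events of Lemmas 2 and 6, we have $d_{\hat\pi}=w^\circ/|w^\circ|$. By Lemmas 6 and 7, every entry of $w^\circ/(fd_0+\hat b)$ differs from $1$ by $\lesssim\sqrt\eta$. Since $|fd_0|\le2$, Lemma 1(c) gives

$$H^*-\mathbb H(d_{\hat\pi})\lesssim\Phi(w^\circ)+\eta\lesssim\Phi(fd_0)+|\hat b|+\langle\hat b,\lambda\rangle+\eta.$$

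By Lemmas 1(b), 3 and 4 and by (15), these events contribute $\lesssim\eta$ to the expected gap. The failure events and aborts contribute $O(\eta L)$. So the expected gap is at most $\epsilon$.

**Hitting times.** Work on the same events, and let $h(s)$ be the expected time for $\hat\pi$ to reach $y$ from $s$. Then $h(y)=0$, and $\sum_aw^\circ(s,a)\nabla h(s,a)=-w^\circ(s)$ for $s\ne y$. Balance gives $\mathcal E_{w^\circ}(h)=2\sum_sw^\circ(s)h(s)$. By Lemmas 5–7,

$$(\max h)^2\le4R\,\mathcal E_{w^\circ}(h)\le8R\,|w^\circ|\max h.$$

Finally $|w^\circ|=O(1)$, because $|\hat b|\le4\alpha T\lesssim\eta$. Hence $\max h\lesssim DS/\eta$. ∎

### A.8 Proof of Theorem 2

Use the environment of Section 4 with $\Delta^2=M\epsilon$. We choose the absolute constant $M$ large, and then take $\epsilon$ small in terms of $M$. The $O(\cdot)$ constants below do not depend on $M$.

**A reference distribution.** Define $B$ by $e^{7\beta B}=6(A-2)/A$. Then $\beta B=\Theta(1)$, and the assumption on $D$ gives $B\ge4\log(A/\epsilon)$.

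Let $\phi=0$ on floors and $\phi=-B$ in pits, and let $q\propto e^{\nabla\phi}$. The values of $\nabla\phi$ are $-6\beta B$ for ordinary actions, $-B$ for jumps, and $\beta B(1+\Delta\zeta_{ia})$ for pit actions. The signs $\zeta$ cancel in pairs. So in each room, $q$ gives the ordinary actions, the pit and each jump the masses

$$\frac{1+O(\Delta^2)}{14k},\qquad\frac{6+O(\Delta^2)}{14k},\qquad\Theta\Big(\frac{e^{-B}}{kA}\Big).$$

On balanced distributions $d$, the sum $\mathbb H(d)+\mathrm{KL}(d\|q)$ is constant.

**A comparator.** We build a balanced distribution $d'$. In every room, spread a common mass $t$ uniformly over the ordinary actions. In rooms with $\sigma_i=-1$, give the jump to the partner mass $2\ell\Delta t$, and use no other jumps. In each pit, use the action proportions of $q$ and the total mass that equates outflow with inflow. The floors are then balanced too. Choose $t$ so that $|d'|=1$.

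A pit's inflow is $6\beta t(1+O(\Delta^3))$ and its exit rate is $\beta(1+O(\Delta^2))$. Thus $d'/q=1+O(\Delta^2)$ away from the jumps. The jumps have total mass $O(\beta\Delta^3)$, and $\log(d'/q)\le O(B)$ on them. Writing KL as $\sum q\,\varphi(d'/q)$ gives $\mathrm{KL}(d'\|q)=O(\Delta^3)$.

Every balanced distribution $d$ with gap at most $20\epsilon$ therefore satisfies

$$\|\sqrt d-\sqrt q\|_2^2\le\mathrm{KL}(d\|q)\le20\epsilon+O(\Delta^3)\le21\Delta^2/M.\tag{17}$$

The variational formula for KL also gives

$$\tfrac B2\,d(\text{jumps})\le\mathrm{KL}(d\|q)+O(e^{-B/2}),\tag{18}$$

so $d(\text{jumps})=O(\ell/M)$. We now show that the policy of such a $d$ reveals most of the hidden signs.

**Decoding the pit actions.** In each pair, guess that the more probable action has sign $+1$. A wrong guess means that $d$ fails to order the two actions as $q$ does. That pair then contributes $\Omega(\Delta^2/(kA))$ to the left side of (17). So only an $O(1/M)$ fraction of the guesses are wrong.

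**Decoding the leaks.** Let $\mu_i$ be $14k$ times the mass that $d$ gives the ordinary actions at $x_i$. Let $r_{ij}$ be the policy's probability of jumping from $x_i$ to $y_j$, divided by its probability of an ordinary action at $x_i$.

Call room $i$ *good* if $|\mu_i-1|\le\Delta/10$ and $\sum_jr_{ij}\le\ell$. By (17), the average of $(\sqrt{\mu_i}-1)^2$ is $O(\Delta^2/M)$. With the bound on jumps, this shows that all but an $O(1/M)$ fraction of the rooms are good.

Each room jumps to at most two rooms and receives jumps from at most three, including its partner. So for all but an $O(1/M)$ fraction of the rooms $i$, both $i$ and every room that can jump to it are good. Flow balance for such a room reads

$$\ell(1+\Delta\sigma_i)\mu_i+\sum_j\mu_ir_{ij}=\ell(1-\Delta\sigma_i)\mu_{i'}+\sum_j\mu_jr_{ji}.$$

Replacing each $\mu$ by $1$ gives

$$\Big|2\ell\Delta\sigma_i-\sum_j(r_{ji}-r_{ij})\Big|\le\frac\Delta{10}(2\ell+\ell+3\ell).$$

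Thus $\sigma_i$ is the sign of $\sum_j(r_{ji}-r_{ij})$, which depends only on the policy. We use this as our guess, and guess arbitrarily where it is undefined.

**Information.** A learner with expected gap at most $\epsilon$ has gap at most $20\epsilon$ with probability at least $0.95$. For large $M$, it therefore yields guesses with average error probability at most $0.1$ for each type of sign.

We apply Assouad's argument with uniformly random signs. Suppose there are $n_0$ independent signs of one type. They affect disjoint sets of state-action pairs. Suppose also that flipping one changes the law of an affected query by at most $\kappa$ in KL. By the chain rule and Pinsker's inequality, $N$ adaptive queries leave average error probability at least

$$\tfrac12\Big(1-\sqrt{\kappa N/(2n_0)}\Big).$$

Hence $N\ge n_0/\kappa$.

For the leaks, $n_0=k$ and $\kappa=O(\ell\Delta^2)=O(\beta\Delta^4)$. For the pit actions, $n_0=2k\lfloor A/2\rfloor$ and $\kappa=O(\beta\Delta^2)$. Substituting $\beta=C_1\log S/D$ and $\Delta^2=M\epsilon$ gives the two terms. ∎

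### A.9 Proof of Theorem 3

Define $B$ and $q$ as in Section A.8. When $\Delta=0$, conditioning $q$ on not jumping gives a balanced distribution at KL distance $O(e^{-B})$ from $q$. A policy with gap at most $\epsilon$ therefore has $\mathrm{KL}(d_\pi\|q)\le\epsilon+O(e^{-B})$. By (18), it jumps at long-run rate $r=O(\beta(\epsilon+e^{-B/2}))$.

We may assume that its chain is irreducible, since otherwise some hitting time is infinite. Rooms are entered only by jumps, so some room $i$ is entered at rate at most $r/(2k)$. Every round trip between $x_{i'}$ and $x_i$ enters room $i$. By the renewal theorem, the expected duration of a round trip is at least $2k/r$. One of its two directions takes at least $k/r$ expected steps, which is the stated bound. ∎
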